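# HEMP: Heavy-Tailed Mixing of Past Policies and the Exact Cost of a Policy-Dependent Sampler in Games

Claude

*Autonomous unpublished manuscript*

## Abstract

ESCHER removes importance sampling from counterfactual regret minimization by collecting data with a sampling policy that never changes. Each information set then learns from its own unweighted feedback, and regret is $O(\sqrt T)$. We ask how much of this guarantee is due to the sampler being fixed. Suppose the sampler responds to the current policy at some information sets, at most $k$ of which precede any decision. We show that the best worst-case regret of learners that use only their own unweighted feedback is $\Theta(\sqrt T\log^k T)$. The lower bound holds for every such learner and every smooth non-constant sampler, including the usual exploration mixture, so each responsive level costs exactly one logarithm. The upper bound is attained by a new method, HEMP, which takes gradient steps from a heavy-tailed average of past policies. In the same setting regret matching has linear regret, and Hedge has regret $\Omega(T^{1-1/(k+2)})$ for every choice of constant step sizes.

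## 1 Introduction

Sampling-based methods for imperfect-information games place a separate learner at every information set. How often a learner receives feedback depends on the sampler's choices earlier in the game. Outcome-sampling *Monte Carlo CFR (MCCFR)* (Lanctot et al., 2009) and DREAM (Steinberger et al., 2020) sample from the current policy mixed with exploration. They compensate by dividing the feedback by the sampler's reach probability, which can make it very large.

ESCHER (McAleer et al., 2022) avoids this division by fixing the sampler. The reach probability of an information set is then a constant, and its learner has no need to know it. The drawback is that the sampler cannot concentrate on the actions that the policy prefers.

It is natural to ask what is lost if the sampler follows the policy and the learners still do not know their reach probabilities. Each learner then sees its regrets multiplied by hidden weights, which the opponent can move by manipulating the learners above it. The closest known remedy is to make ancestors learn more slowly than descendants (Liu et al., 2024). The ratio between consecutive step sizes must shrink in proportion to the target accuracy, so the exponent of the resulting rate worsens with depth.

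In this paper we determine the exact loss. Call an information set *responsive* if its sampling distribution depends on the current policy there. Let $k$ be the largest number of responsive information sets that precede a decision.

First, we introduce ***HE**avy-tailed **M**ixing of **P**ast policies (HEMP)*, which has regret $O(\sqrt T\log^kT)$ with no importance weights. Second, we prove that no learner confined to its own feedback does better, whatever its memory or randomization. An arbitrarily weak smooth dependence of the sampler on the current policy therefore rules out ESCHER's $\sqrt T$ rate. Finally, we show that regret matching and separation of time scales are both polynomially suboptimal.

## 2 Background

We consider a finite extensive-form game with perfect recall and fix one player, whose payoffs lie in $[0,1]$. This player has information sets $\mathcal S$, at most $A$ actions at each, and at most $H$ decisions on any trajectory. A policy $x$ assigns a distribution $x(s)$ over actions to each $s\in\mathcal S$. We write $x[s]$ for the product of the probabilities that $x$ gives to the player's own actions leading to $s$. The norm $\|\cdot\|$ is Euclidean.

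In round $t$ the player chooses a policy $\pi_t$. The opponent, who may see $\pi_t$ and the entire past, chooses $\pi_t'$. With $v$ denoting expected payoff, the *regret* is
$$R_T=\max_x\sum_{t=1}^T\big(v(x,\pi_t')-v(\pi_t,\pi_t')\big).$$

### 2.1 Counterfactual Regret Minimization (CFR)

The *advantage* of an action at a history is the value of taking it minus the value of the history, both under $(\pi_t,\pi'_t)$. The *counterfactual regret* $r^c_t(s,a)$ sums the advantage of $a$ over the histories in $s$, weighted by the reach probabilities of the opponent and chance. CFR controls $R_T$ by controlling these quantities at each information set (Zinkevich et al., 2007). In a two-player zero-sum game, the exploitability of the reach-weighted average policies is the sum of the two regrets divided by $T$.

### 2.2 ESCHER with a General Sampler

A *sampler* is a collection of maps $\Phi_s$ from distributions over the actions at $s$ to such distributions. We assume that, for some $\gamma>0$ and $L$,
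$$\Phi_s(y)_a\ge\gamma,\qquad |\Phi_s(y)_a-\Phi_s(y')_a|\le L\|y-y'\|.$$
An information set is *responsive* if $\Phi_s$ is not constant. Let $k(s)$ be the number of responsive information sets strictly before $s$, and let $k=\max_sk(s)$. ESCHER has $k=0$. The *exploration mixture* $\Phi_s(y)=(1-\epsilon)y+\epsilon\cdot\text{uniform}$, with $0<\epsilon<1$, is responsive wherever there is a choice.

In round $t$ one trajectory is drawn, with the player following $\Phi_s(\pi_t(s))$ and the opponent following $\pi_t'$. If it visits $s$, an oracle history value function returns the vector $\hat r_t(s)$ of advantages at the visited history. Otherwise $\hat r_t(s)=0$. As computed by McAleer et al. (2022), conditional on the past and on both policies,
$$\mathbf E[\hat r_t(s,a)]=w_t(s)\,r^c_t(s,a),\tag{1}$$
where $w_t(s)\ge\gamma^H$ is the sampler's own probability of reaching $s$.

### 2.3 Local Learners

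A learner is *local* if $\pi_t(s)$ is a function of a random seed and of the record at $s$. The record consists of the earlier rounds in which $s$ was visited and the vectors $\hat r_\tau(s)$ received in them. The function may depend on $s$, $t$, $T$, the game and the sampler, and all information sets may share the seed.

Tabular ESCHER is local. Importance weighting under a responsive sampler is not, since $w_t(s)$ depends on the policies at other information sets.

## 3 HEMP with Oracle Value Function

In this section we define a local learner that tolerates the changing weights in Equation 1. Let $T\ge3$ and $\delta=1/\ln(eT)$, and define
$$c_1=1-\delta,\qquad c_{j+1}=\frac{j-1+\delta}{j+1}\,c_j,\qquad\text{so that}\quad\sum_{j\ge1}c_jz^j=1-(1-z)^{1-\delta}.$$
The $c_j$ are positive, sum to one, and decay like $j^{-2+\delta}$. The step sizes are
$$\eta_s=\frac{\rho^{k(s)}}{\sqrt{\rho^kT}},\qquad \rho=80\,\Gamma\,|\mathcal S|\ln^2(eT),\qquad \Gamma=(2+HL^2)\gamma^{-(H+1)}.$$

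**Algorithm 1: HEMP**

1. Let $\pi_t(s)$ be uniform for all $s$ and all $t\le1$.
2. For $t=1,\dots,T$, draw one trajectory as in Section 2.2. For each $s$, let $\pi_{t+1}(s)$ be the Euclidean projection onto the simplex of
$$\sum_{j\ge1}c_j\,\pi_{t+1-j}(s)+\eta_s\,\hat r_t(s).$$
3. Return the reach-weighted average policy.

The mixing is a very mild form of forgetting. Inverting the generating function shows that a step taken $n$ rounds ago keeps the fraction $\prod_{i\le n}(1-\delta/i)$ of its effect. This fraction stays above $e^{-2}$ throughout the run.

The purpose of the forgetting is to add a negative term to each learner's regret bound, measuring its movement on all time scales. The harm that this movement causes to descendants is bounded by the same quantity. A step-size ratio of order $\log^2T$ then lets each learner pay for the harm it causes. This gives the following theorem, proved in Appendix A.1.

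**Theorem 1.** *For every game, sampler, opponent and $p\in(0,1)$, with probability at least $1-p$ HEMP satisfies*
$$R_T\le|\mathcal S|\,\gamma^{-H}\sqrt T\Big(7A\rho^{k/2}+\sqrt{8\ln(|\mathcal S|A/p)}\Big).$$
*In particular $\mathbf E R_T=O(\sqrt T\log^kT)$, with constants depending on the game and the sampler.*

If both players of a zero-sum game run HEMP, the average policies have exploitability $O(\log^kT/\sqrt T)$ with high probability, where $k$ is the larger of the two players' values.

## 4 Every Responsive Level Costs a Logarithm

The lower bound uses a zero-sum game of perfect information that we call the *chain*. The player has $H=k+1$ information sets $s_1,\dots,s_H$ and chooses *stop* or *continue* at each. After either action the opponent may end the game with payoff $0$ or $1$. After *continue* at $s_h$ with $h<H$, the opponent may instead pass to $s_{h+1}$. Let $\sigma_h(q)$ be the probability that the sampler continues at $s_h$ when the policy continues with probability $q$.

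**Theorem 2.** *Let $k\ge1$, and suppose each of $\sigma_1,\dots,\sigma_k$ is twice continuously differentiable and non-constant on some interval. There are $c>0$ and $T_0$, depending only on $k$ and the sampler, such that for all $T\ge T_0$, every local learner on the chain has an opponent against which*
$$\mathbf E R_T\ge c\sqrt T\,\ln^kT.$$

The proof is in Appendix A.2. Usual lower bounds rely on unpredictable payoffs, because a learner can profit from predictable ones. Here the opponent gives $s_h$ a predictable signal. If $s_h$ tries to profit from it, the hidden weight of $s_{h+1}$ changes. The signal at $s_{h+1}$ is arranged so that this change takes the profit back, and neither learner can detect the arrangement from its own record. The signal at $s_H$ is white noise, and each step toward the root multiplies the size of its cumulative fluctuations by $\log T$.

## 5 Results

Theorems 1 and 2 identify the optimal rate. To see what the mixing contributes, we compare HEMP with two standard alternatives.

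The *gap* at $s_h$ is the value of *continue* minus the value of *stop*. Call a learner on the chain *sum-based* if it continues at $s_h$ with probability $F_h(\text{sum of the gaps observed at }s_h)$. Here $F_h$ is any function with $F_h(0)=1/2$, and it may depend on $T$. This includes Hedge and uniformly initialized follow-the-regularized-leader, with any constant step size at each information set.

**Proposition 1.** *On the chain with $k\ge1$ and the exploration mixture, the worst-case expected regret is $\Omega(T)$ for unweighted regret matching and $\Omega(T^{1-1/(k+2)})$ for every sum-based learner.*

The proof is in Appendix A.3. Table 1 collects the rates.

| Learner | Responsive sampler | Importance weights | Worst-case regret |
|---|---|---|---|
| ESCHER | no | no | $\Theta(\sqrt T)$ |
| Outcome-sampling MCCFR | yes | yes | $\Theta(\sqrt T)$ |
| Regret matching | yes | no | $\Theta(T)$ |
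| Any sum-based learner | yes | no | $\Omega(T^{1-1/(k+2)})$ |
| Any local learner | yes | no | $\Omega(\sqrt T\log^kT)$ |
| HEMP | yes | no | $O(\sqrt T\log^kT)$ |

*Table 1: Either a fixed sampler or importance weights give $\sqrt T$ regret. Giving up both costs a factor of $\log^kT$.*

## 6 Discussion: Limitations and Future Research

Our results have several limitations. First, they are tabular and assume an oracle value function, and we have not run experiments. Second, they are tight only in $T$. The constants in Theorem 1 grow rapidly with depth, and the cost of a HEMP update grows with $t$. Third, the lower bounds concern an arbitrary opponent. They do not exclude faster convergence in self-play, or for learners that exchange messages between information sets.

Finally, Theorem 2 concerns samplers that respond to the *current* policy. Suppose $\Phi_s$ is applied instead to the running mean of $\pi_1(s),\dots,\pi_t(s)$. Then $u_t=1/w_t(s)$ changes by $O(1/t)$ per round. The scores $Q_t$ of regret matching$^+$ satisfy $\hat r_t\le Q_t-Q_{t-1}$ and $0\le Q_t\le\sqrt{At}$ in each coordinate (Tammelin et al., 2015). Summation by parts gives $\sum_tu_t\hat r_t\le O(\sqrt T)$, so the logarithms disappear. It would be interesting to find the rate for samplers between these two extremes.

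## A Proofs

We use the standard decomposition of regret over information sets (Zinkevich et al., 2007; Farina et al., 2019).

**Proposition 2.** *For every policy $x$,*
$$v(x,\pi'_t)-v(\pi_t,\pi'_t)=\sum_sx[s]\,\langle r^c_t(s),x(s)\rangle .$$

### A.1 Proof of Theorem 1

Let $K=\ln(eT)\ge2$, $U=\gamma^{-H}$ and $B=\sum_jc_j\min(j,T+1)$. Note that $c_1\ge1/2$. Double sums run over $t\in\mathbb Z$ and $j\ge1$. For finitely supported real sequences define
$$[y]^2=\sum_{t,j}c_j(y_t-y_{t-j})^2,\qquad \Lambda(y,y')=\sum_{t,j}c_j(y_ty'_{t-j}-y_{t-j}y'_t).$$

**Lemma 1.** *We have $B\le e$ and $|\Lambda(y,y')|\le K[y][y']$. For every bounded sequence $\phi$,*
$$[y\phi]\le\Big(\sum_{t,j}c_j\,y_t^2(\phi_t-\phi_{t-j})^2\Big)^{1/2}+[y]\sup_t|\phi_t|.\tag{2}$$

*Proof.* The tails $\sum_{j>n}c_j$ have generating function $(1-z)^{-\delta}$, and $B$ is their sum over $0\le n\le T$. So $B$ is the coefficient of $z^T$ in $(1-z)^{-1-\delta}$, which is
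$$\prod_{n=1}^T(1+\delta/n)\le e^{\delta(1+\ln T)}=e.$$

Let $P(z)=(1-z)^{1-\delta}$ on the unit circle. Since $\operatorname{Re}(1-z)\ge0$, we have $|\arg P|\le(1-\delta)\frac\pi2$. Hence $|\operatorname{Im}P|\le\cot(\delta\pi/2)\operatorname{Re}P\le K\operatorname{Re}P$. By Parseval's identity,
$$[y]^2=\int2\operatorname{Re}P\,|\hat y|^2,\qquad|\Lambda(y,y')|\le\int2|\operatorname{Im}P|\,|\hat y|\,|\hat y'|.$$
Cauchy–Schwarz gives the second claim.

Equation 2 is the triangle inequality applied to
$$y_t\phi_t-y_{t-j}\phi_{t-j}=y_t(\phi_t-\phi_{t-j})+\phi_{t-j}(y_t-y_{t-j}).\qquad\square$$

Fix a run of the algorithm and a policy $x$. Let $u_t(s)=1/w_t(s)\le U$. Put $y_t(s)=\sqrt{u_t(s)}$ for $1\le t\le T+1$ and $y_t(s)=0$ otherwise, and set $\pi_t=\pi_{T+1}$ for $t>T+1$. Define
$$V_s=[y(s)],\qquad M_s^2=\sum_{t,j}c_j\,y_t(s)^2\,\|\pi_t(s)-\pi_{t-j}(s)\|^2,\qquad G_s=\sum_{t=1}^Tu_t(s)\langle\hat r_t(s),x(s)\rangle.$$
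Thus $V_s$ measures the movement of the hidden weight, and $M_s$ measures the movement of the policy.

**Lemma 2.** *For every $s$,*
$$G_s\le\frac{10K^2V_s^2-M_s^2/8}{\eta_s}+4\eta_sAUT.$$
*If $k(s)=0$, the same bound holds with $UB$ in place of $10K^2V_s^2$.*

*Proof.* Drop $s$ from the notation and let $f_t=\frac12\|\pi_t-x\|^2$. The simplex has diameter at most $\sqrt2$, so $f_t\in[0,1]$ and $|f_t-f_\tau|\le\sqrt2\|\pi_t-\pi_\tau\|$. Optimality of the projection gives
$$\begin{aligned}\eta\langle\hat r_t,x-\pi_{t+1}\rangle&\le\sum_jc_j\langle\pi_{t+1}-\pi_{t+1-j},\,x-\pi_{t+1}\rangle\\&=\sum_jc_j\Big(f_{t+1-j}-f_{t+1}-\tfrac12\|\pi_{t+1}-\pi_{t+1-j}\|^2\Big).\end{aligned}$$
Since $\langle\hat r_t,\pi_t\rangle=0$ and $\|\hat r_t\|^2\le A$, we also have
$$\eta\langle\hat r_t,\pi_{t+1}\rangle\le\tfrac{c_1}4\|\pi_{t+1}-\pi_t\|^2+2\eta^2A.$$
Adding the two inequalities, multiplying by $u_{t+1}$ and summing,
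$$\eta\sum_{t=1}^Tu_{t+1}\langle\hat r_t,x\rangle\le F-\frac{M^2}4+2\eta^2AUT,\qquad F=\sum_{t,j}c_j\,y_t^2(f_{t-j}-f_t).\tag{3}$$
Here the terms with $t=1$ in $F$ and $M^2$ vanish.

If $k(s)=0$, then $u_t$ is constant. The sum over $t$ in $F$ telescopes, giving $F\le UB$, and the second claim follows.

In general, we can write
$$F=\Lambda(y,yf)+\sum_{t,j}c_j\,(y_t-y_{t-j})\,y_t(f_{t-j}-f_t).$$
Equation 2 gives $[yf]\le\sqrt2M+V$. By Lemma 1 and Cauchy–Schwarz,
$$F\le KV(\sqrt2M+V)+\sqrt2VM\le\frac{M^2}8+\big(4(K+1)^2+K\big)V^2.$$
It remains to replace $u_{t+1}$ by $u_t$ in Equation 3. Since $|\langle\hat r_t,x\rangle|\le1$, this changes the sum by at most
$$\sum_{t=1}^T2\sqrt U\,|y_{t+1}-y_t|\le\sum_{t=1}^T\Big(\frac{(y_{t+1}-y_t)^2}{2\eta}+2\eta U\Big)\le\frac{V^2}\eta+2\eta UT.$$
The first claim follows because $4(K+1)^2+K+1\le10K^2$ for $K\ge2$. $\square$

**Lemma 3.** *We have $V_s^2\le\Gamma\big(B+\sum_{s'}M_{s'}^2\big)$, where $s'$ ranges over the responsive information sets strictly before $s$.*

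*Proof.* If no decision of the player precedes $s$, then $y(s)$ is the indicator of $\{1,\dots,T+1\}$ and $V_s^2=2B$. Otherwise let $(s',a)$ be the preceding decision. Then $y(s)=y(s')\phi$ with $\phi_t=\Phi_{s'}(\pi_t(s'))_a^{-1/2}$. By Equation 2,
$$V_s\le\gamma^{-1/2}V_{s'}+\tfrac L2\gamma^{-3/2}M_{s'},$$
and the last term is absent if $s'$ is not responsive. Unrolling at most $H-1$ steps gives
$$V_s\le\gamma^{-(H+1)/2}\Big(\sqrt{2B}+\tfrac L2\sum_{s'}M_{s'}\Big).$$
Cauchy–Schwarz completes the proof. $\square$

*Proof of Theorem 1.* Multiply the bound of Lemma 2 by $x[s]$ and sum over $s$, using its second form when $k(s)=0$ and Lemma 3 otherwise.

If $s'$ is responsive and precedes $s$, then $x[s]\le x[s']$ and $\eta_s\ge\rho\eta_{s'}$. The total coefficient of each $M_{s'}^2$ is therefore at most
$$\frac{x[s']}{\eta_{s'}}\Big(\frac{10K^2\Gamma|\mathcal S|}\rho-\frac18\Big)=0.$$
Since $10K^2\Gamma/\rho\le1\le U$, the remaining terms give, for all $x$ simultaneously,
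$$\sum_sx[s]\,G_s\le|\mathcal S|\,U(B+4A)\sqrt{\rho^kT}\le7A|\mathcal S|\,U\sqrt{\rho^kT}.$$

By Equation 1, the variables $r^c_t(s,a)-u_t(s)\hat r_t(s,a)$ are martingale differences bounded by $2U$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-p$ all their sums are at most $U\sqrt{8T\ln(|\mathcal S|A/p)}$. Proposition 2 now gives the stated bound. Integrating the tail gives the bound in expectation. $\square$

### A.2 Proof of Theorem 2

We first construct the opponent's signals.

**Lemma 4.** *Let $H=k+1\ge2$. There is $c>0$ such that for all large $n$ there are mean-zero random signs $\xi$ and $Z^h_t$, for $1\le h\le H$ and $1\le t\le n$, with the following properties.*

1. *$\mathbf E[Z^{h+1}_t-Z^h_t\mid Z^h_1,\dots,Z^h_{t-1}]=0$ for all $h\le H$, where $Z^{H+1}=0$.*
2. *$Z^h$ and $Z^j$ are independent when $|h-j|\ge2$, and $\xi$ is independent of $(Z^2,\dots,Z^H)$.*
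3. *$\sum_t\mathbf E[\xi Z^1_t]\ge c\sqrt n\ln^kn$.*

*Proof.* Let $\ell(z)=-\log(1-z)=\sum_{j\ge1}z^j/j$ and write $\ell(z)^i=\sum_{j\ge0}\ell^{(i)}_jz^j$. These coefficients are nonnegative and square-summable. On the unit circle $|\operatorname{Im}\ell|\le\pi/2$. Using $|a^i-\bar a^i|\le i|a|^{i-1}|a-\bar a|$, we see that the functions
$$\psi_i(z)=\frac{\ell(z)^i-\ell(\bar z)^i}{10\,i\,\ell(z)^{i-1}},\qquad1\le i\le k,$$
satisfy $|\psi_i|\le1/3$ almost everywhere. Their Fourier coefficients $\hat\psi_i(j)$ are real.

Let $W^i_t$, for $0\le i\le k$ and $t\in\mathbb Z$, be jointly Gaussian standard variables with
$$\operatorname{Cov}(W^{i-1}_t,W^i_\tau)=\hat\psi_i(t-\tau)$$
and all other pairs uncorrelated. This is a valid covariance. It is block tridiagonal, with identity blocks on the diagonal and blocks of operator norm at most $1/3$ beside it, so it dominates $I/3$.

Adjoin a standard Gaussian $Y$ that has covariance $1/(2\sqrt n)$ with each of $W^k_1,\dots,W^k_n$ and is uncorrelated with the rest. This is possible because its covariance vector has squared norm $1/4\le1/3$.

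Set $\theta_i=\theta_{i-1}/(10i)$, with $\theta_0>0$ small enough that the first term below has variance at most $1$ for all $i\le k$. Define
$$X^i_t=\theta_i\sum_{j\ge0}\ell^{(i)}_jW^i_{t-j}+N^i_t,$$
where the $N^i_t$ are fresh independent centered Gaussians that bring the variance to $1$. Let $Z^h_t=\operatorname{sign}X^{H-h}_t$ and $\xi=\operatorname{sign}Y$. Property 2 holds because uncorrelated jointly Gaussian families are independent.

For $i\ge1$ and $\tau<t$, the covariance of $X^{i-1}_t$ with $W^i_\tau$ is the $(t-\tau)$-th Fourier coefficient of $\theta_{i-1}\ell^{i-1}\psi_i$. This equals $\theta_i\ell^{(i)}_{t-\tau}$, which is also the covariance of $X^i_t$ with $W^i_\tau$. Both variables are uncorrelated with $N^i_\tau$ and have variance $1$. They therefore have the same conditional law given $(W^i_\tau,N^i_\tau)_{\tau<t}$. This family determines $(X^i_\tau)_{\tau<t}$, so Property 1 follows for $h<H$. For $h=H$ it holds because the $X^0_t$ are independent.

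Finally, $\operatorname{Cov}(Y,X^k_t)=\frac{\theta_k}{2\sqrt n}\sum_{j<t}\ell^{(k)}_j\ge0$. For $t>k$,
$$\sum_{j<t}\ell^{(k)}_j\ge\Big(\sum_{1\le j\le(t-1)/k}\frac1j\Big)^k\ge\ln^k\frac{t-1}k.$$
Standard jointly Gaussian variables with covariance $q\ge0$ have sign correlation $\frac2\pi\arcsin q\ge q/2$. Summing over $t\ge n/2$ gives Property 3. $\square$

**Controlling the gaps.** Let $p_h$ be the learner's current probability of continuing at $s_h$. Let $\beta=\gamma/2$ and $m_h(q)=\beta/\sigma_h(q)\le1/2$. The opponent can realize any gaps $d_1,\dots,d_H\in[-\frac12,\frac12]$ by working backward from $h=H$:

- After *stop*, it pays $1$ with probability $\frac12-d_h$.
- After *continue*, it passes with probability $m_h(p_h)$ if $h<H$. It splits the remaining probability between payoffs $0$ and $1$ so that *continue* has value exactly $\frac12$. This is possible because $m_h\le1/2$.

A visit to $s_h$ then reveals only $(-p_hd_h,\,(1-p_h)d_h)$. Moreover, $s_h$ is visited with probability $\beta^{h-1}$ whatever the policies are. The depths reached in the $T$ rounds are thus i.i.d., and independent of the seed and of any randomness the opponent draws in advance. Let $\mathcal F$ denote the seed together with these depths.

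Against a policy that continues with probabilities $x_1,\dots,x_H$, the regret in one round is $D_1$, where
$$D_h=(x_h-p_h)\,d_h+x_h\,m_h(p_h)\,D_{h+1},\qquad D_{H+1}=0.\tag{4}$$

**The opponent.** For each $h<H$, choose an interval $J_h=[\bar\mu_h-\alpha,\bar\mu_h+\alpha]\subset(0,1)$ on a neighborhood of which $m_h$ is $C^2$ and $m_h'\ne0$. We use the same $\alpha>0$ for all $h$ and set $\bar\mu_H=1/2$. Since $m_h$ is bounded,
$$m_h(q)=m_h(\mu)+m_h'(\mu)(q-\mu)+O\big((q-\mu)^2\big)\tag{5}$$
uniformly over $\mu\in J_h$ and $q\in[0,1]$. No constant in this proof depends on $T$ or on the learner.

Let $n=\lfloor\sqrt T\rfloor$. Divide the first $n^2$ rounds into $n$ blocks of length $n$, and use zero gaps afterward. Each block $b$ receives an independent copy of the variables of Lemma 4. We write $\xi_b$ for its copy of $\xi$ and index its signals by the round $t$. The opponent also draws independent fair signs $\omega_1,\dots,\omega_H$.

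Each level has a *target* $\mu_h$. For $h\ge2$ it is $\bar\mu_h$. The root's target during block $b$ is $\mu_1=\nu_b$, where
$$\nu_1=\bar\mu_1,\qquad\nu_{b+1}=\nu_b+\zeta\chi_b\omega_1\xi_b,\qquad\chi_b=\mathbf 1\{|\nu_b-\bar\mu_1|\le\alpha/2\},\qquad|\zeta|=\frac{\alpha}{4\sqrt n}.$$
This martingale stays in $J_1$ and has variance at most $\alpha^2/16$. By Chebyshev's inequality, $\mathbf P[\chi_b=1]\ge3/4$.

Define $\lambda_H=1$ and $\lambda_h=\alpha\lambda_{h+1}\mu_hm_h'(\mu_h)$ for $h<H$. Only $\lambda_1$ is random. It has constant sign and is bounded away from zero, and we give $\zeta$ the same sign. With $e_h=p_h-\mu_h$, the gaps in round $t$ are
$$d_h=-\kappa_he_h+\lambda_h\omega_hZ^h_t,$$
for constants $\kappa_h>0$ chosen below. To stay within $[-\frac12,\frac12]$, the opponent multiplies all gaps by one small positive constant. This only scales Equation 4, so we omit it.

We bound $\mathbf ER_T$ from below using the comparator
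$$x_1=\nu_{n+1},\qquad x_h=\mu_h+\alpha\,\omega_{h-1}\omega_h\quad(h\ge2).$$

Fix a round $t$ in block $b$. Locality and induction over rounds give two facts.

- **(a)** $e_h$, $\mu_h$ and $\lambda_h$ are determined by $\mathcal F$, $\omega$, the variables of earlier blocks, and the signals $Z^h_\tau$ with $\tau<t$.
- **(b)** For $h\ge2$, the quantities $p_h$, $d_h$ and $D_{h+1}$ are determined by $\mathcal F$, $\omega_h,\dots,\omega_H$ and $Z^h,\dots,Z^H$.

By (b) and Property 2, $(\xi_1,\dots,\xi_n)$ is independent of $(D_2,\omega)$. Hence the signs $\omega_1\xi_1,\dots,\omega_1\xi_n$ are i.i.d. and independent of $D_2$. In particular, $\mu_1$ is independent of $D_2$.

**Step 1: deviating from the targets does not pay.** Let
$$\tilde D_h=-e_hd_h+\mu_hm_h(p_h)D_{h+1}$$
be $D_h$ with $x_h$ replaced by $\mu_h$. For $h\ge2$, fact (b) shows that $D_h-\tilde D_h$ is $\omega_{h-1}$ times a variable independent of $\omega_{h-1}$. So $\mathbf ED_h=\mathbf E\tilde D_h$ for $h\ge2$.

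We show by backward induction that the $\kappa_h$ can be chosen so that, for constants $a_h>0$,
$$\mathbf E\tilde D_h\ge a_h\sum_{j\ge h}\mathbf Ee_j^2.\tag{6}$$
For $h=H$, take $\kappa_H=1$. Fact (a) and Property 1 give $\mathbf E[e_H\omega_HZ^H_t]=0$, so $\mathbf E\tilde D_H=\mathbf Ee_H^2$.

Now let $h<H$. The variable $D_{h+1}$ is bounded. Expanding Equation 4 around $e_{h+1}=\dots=e_H=0$ gives
$$D_{h+1}=\alpha\lambda_{h+1}\omega_hZ^{h+1}_t+Q+O\Big(\sum_{j>h}|e_j|\Big),$$
where $Q$ is a linear combination of the $Z^j_t$ with $j\ge h+2$, with coefficients depending only on $\omega$. Combining this with Equation 5 and the definition of $\lambda_h$,
$$\begin{aligned}\tilde D_h\ge{}&\kappa_he_h^2+\lambda_h\omega_he_h\,(Z^{h+1}_t-Z^h_t)+\mu_hm_h'(\mu_h)\,e_hQ\\&+\mu_hm_h(\mu_h)\,D_{h+1}-C\Big(e_h^2+|e_h|\sum_{j>h}|e_j|\Big).\end{aligned}$$
The constant $C$ depends on $\kappa_{h+1},\dots,\kappa_H$ but not on $\kappa_h$.

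The second term has mean zero by (a) and Property 1. The third has mean zero by (a) and Property 2. In the fourth, the factor $\mu_hm_h(\mu_h)$ is independent of $D_{h+1}$ and bounded below by a positive constant. By induction, that term has mean at least $a\sum_{j>h}\mathbf Ee_j^2$ for some constant $a>0$. Since
$$C|e_h||e_j|\le\tfrac a2e_j^2+\tfrac{C^2}{2a}e_h^2,$$
Equation 6 holds once $\kappa_h$ is large enough.

**Step 2: the root's comparator gains.** By Equation 4,
$$D_1-\tilde D_1=\Big(\sum_{b'=b}^n\zeta\chi_{b'}\omega_1\xi_{b'}\Big)\big(d_1+m_1(p_1)D_2\big).$$
The terms with $b'>b$ have mean zero, because $\xi_{b'}$ is independent of the other factors. For $b'=b$, write
$$d_1+m_1(p_1)D_2=\lambda_1\omega_1Z^1_t+m_1(\mu_1)D_2+O(|e_1|).$$
The sign $\omega_1\xi_b$ is independent of $(\chi_b,\mu_1,D_2)$, so the middle term contributes nothing. Also, $\chi_b\lambda_1$ is independent of the variables of block $b$. Using Equation 6,
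$$\begin{aligned}\mathbf ED_1&\ge\mathbf E[\zeta\chi_b\lambda_1]\;\mathbf E[\xi_bZ^1_t]+a_1\mathbf Ee_1^2-O\big(|\zeta|\,\mathbf E|e_1|\big)\\&\ge\mathbf E[\zeta\chi_b\lambda_1]\;\mathbf E[\xi_bZ^1_t]-O(\zeta^2).\end{aligned}$$
We have $\mathbf E[\zeta\chi_b\lambda_1]=\Omega(n^{-1/2})$ and $\zeta^2=O(1/n)$. By Property 3, each block contributes $\Omega(\ln^kn)-O(1)$ to the expected regret. Summing over the $n$ blocks gives $\mathbf ER_T=\Omega(\sqrt T\ln^kT)$. $\square$

### A.3 Proof of Proposition 1

The opponent controls the gaps as in Appendix A.2, with $\gamma=\epsilon/2$, and the comparator always continues. Gaps that are not specified are zero. All the $m_h$ equal one strictly decreasing function $m$, with $m(\frac12)=2\beta$ and $m(0)=2\beta/\epsilon$.

**Regret matching.** We use the usual convention of playing uniformly when no cumulative regret is positive. Split $T=T_1+T_2$ with $T_2/T_1\to(1+\epsilon)/2$.

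In the first $T_1$ rounds set $d_2=-\frac12$. Then $p_1=\frac12$ throughout, and each round has regret at least $-\beta$. After its first visit $s_2$ always stops. Each later visit lowers its cumulative regret for continuing by $\frac12$.

In the last $T_2$ rounds set $d_2=\frac12$. In the first of these rounds also set $d_1=-\frac12$, which makes $p_1=0$ from then on. The visit probability of $s_2$ is always $\beta$. So with probability tending to one, the second phase has fewer visits than the first, and $p_2$ stays at $0$. On this event each remaining round has regret $\beta/\epsilon$, and otherwise its regret is nonnegative. The expected regret is at least
$$\beta(T_2/\epsilon-T_1)-o(T)=\Omega(T).$$

**Sum-based learners.** Let $R$ be the worst-case expected regret. Let $n_h$ be the least positive integer with $F_h(n_h/2)\ge\frac34$, or $\infty$ if there is none. Setting $d_h=\frac12$ in every round shows that $R=\Omega(\min(n_h,T))$. We may assume that $R/T$ is below a small constant, so $n_h=O(R)$ for all $h$.

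To *raise* $s_h$, the opponent sets $d_h=\frac12$ until $s_h$ has received $n_h$ visits. To *lower* it, the opponent does the same with $d_h=-\frac12$. Suppose the ancestors of $s_h$ stay fixed during such an operation. Its expected regret is then $\frac12\beta^{1-h}\prod_{j<h}m(p_j)$ times $S_h^+$ for raising, or times $-S_h^-$ for lowering, where
$$S_h^+=\sum_{i=0}^{n_h-1}\big(1-F_h(i/2)\big)\ge\frac{n_h}4,\qquad S_h^-=\sum_{i=1}^{n_h}\big(1-F_h(i/2)\big)\le S_h^+-\frac14.$$

For $h<H$, consider the cycle that raises $s_{h+1}$, raises $s_h$, lowers $s_{h+1}$ and lowers $s_h$. It returns all sums to zero and has expected length $O(n_h+n_{h+1})$. The two operations on $s_h$ have positive total expected regret. The two on $s_{h+1}$ contribute at least a constant times
$$m(\tfrac12)S^+_{h+1}-m(\tfrac34)S^-_{h+1}=\Omega(n_{h+1}).$$
For $h=H$, the cycle that raises and lowers $s_H$ satisfies the same bounds on length and regret with $n_{H+1}=1$.

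Repeat the cycle, and apply Wald's identity to the cycles begun by round $T$. Waiting times for visits are geometric, so the part of the last cycle after round $T$ has expected length $O(n_h+n_{h+1})=O(R)$. Hence
$$\frac{T\,n_{h+1}}{n_h+n_{h+1}}=O(R).$$
As $R/T$ is small, this gives $n_{h+1}=O(R/T)\,n_h$. Multiplying over $h$ and using $n_1=O(R)$, we get $1=O(R^{H+1}/T^H)$. Since $H=k+1$, this is the claim. $\square$

## B Related Work

ESCHER (McAleer et al., 2022) and LocalOMD (Fiegel et al., 2023) avoid reach weights by fixing the sampler. Both papers suggest the average policy as an alternative sampler. Fiegel et al. also ask whether reach weights can be removed when the sampled and evaluated policies coincide. Our question is different. We keep ESCHER's protocol, in which exploration is not charged to the regret, and restrict the information available at each information set.

QFR (Liu et al., 2024) is the closest algorithm, and we take from it the idea of step sizes that increase with depth. It samples on policy without reach weights and converges in best iterate to a regularized equilibrium in self-play. Its analysis charges the movement of ancestors to a regularizer of strength $\tau$. This introduces bias $O(\tau)$ and requires a step-size ratio of order $1/\tau$ per level. HEMP needs a ratio of order $\log^2T$ and bounds unregularized regret against any opponent, but it guarantees convergence only of the average policy.

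Hou (2024) studies trees of bandit learners that are told their reach probabilities and pay for exploration. That paper obtains regret $O(T^{H/(H+1)})$, with a polynomial lower bound for a restricted class of policies. Barakat et al. (2026) show that gradient descent on reparameterized convex losses can have linear regret when the induced metric is not a Hessian. The cycles in Proposition 1 exploit a similar obstruction. Neither result gives a lower bound for all local learners.

Several of our tools come from elsewhere. Mixing past iterates, including with power-law weights, is due to Bousquet and Warmuth (2002), who used it to track changing experts. Agarwal et al. (2017) use a negative regret term to pay for the damage that a master algorithm does to its base learners. Our weights $c_j$ define the Grünwald–Letnikov fractional difference, and the first display in the proof of Lemma 2 is a discrete relative of the inequality of Córdoba and Córdoba (2003). The bound on $\Lambda$ is a sector condition in the sense of Varadhan (1995). The logarithm in Lemma 4 has the same source as the logarithmic norm of triangular truncation (Kwapień and Pełczyński, 1970): the Hilbert transform is bounded, while its causal half is not.
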